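# Approximate Spectral Clustering via Deterministic Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gittens, Kambadur and Boutsidis proved that subspace iteration from $k$ Gaussian vectors approximates the spectral embedding of $n$ points with high probability. We obtain their conclusion with certainty, and with an iteration count that depends only on the accuracy and the spectral gap. The starting block is computed deterministically in $\tilde O(n^2/\rho^2+nk^2)$ time, where $\rho$ is the relative eigengap of the Laplacian and the edge weights are arbitrary. An accelerated version finds the embedding to high accuracy in deterministic time $\tilde O(n^2/\rho^2+n^2k/\sqrt\rho)$. Earlier deterministic tools cost matrix multiplication time, or $n^2/\rho^{9/2}$ by way of graph sparsification. The main ingredient is a derandomized product formula for the matrix exponential.

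## 1 Introduction

Take points lying along two interlocking spirals. No pair of centers separates them, but the leading eigenvectors of a similarity graph on the points do. Spectral clustering [16] exploits this by running $k$-means on the rows of an eigenvector matrix.

Computing the eigenvectors is the expensive step. Gittens, Kambadur and Boutsidis [10] showed that a few rounds of subspace iteration from a random block can replace it. Randomness has two costs in their theorem. The method may fail, and it spends logarithmically many iterations recovering from a start that is nearly orthogonal to the target. Fast deterministic substitutes for such random starts are known only in special cases [3].

We remove both costs for every similarity matrix. The iteration of [10] stays as it is, and only the starting block changes. When the relative eigengap is constant, the new block costs as much as one iteration on a dense matrix, up to logarithmic factors.

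## 2 Spectral clustering and subspace iteration

Let $W\in\mathbb R^{n\times n}$ be symmetric and entrywise nonnegative, with positive row sums. The Gaussian similarity matrices of [10] are an example. Let $D$ be the diagonal matrix of row sums and put $\tilde W=D^{-1/2}WD^{-1/2}$, with singular values $1=\sigma_1\ge\dots\ge\sigma_n$.

Fix $k<n$ with $\sigma_k>\sigma_{k+1}$, and let $Y\in\mathbb R^{n\times k}$ hold the top $k$ left singular vectors. The multiplicative, additive and relative gaps are
$$\gamma=\frac{\sigma_k}{\sigma_{k+1}},\qquad \Delta=\sigma_k-\sigma_{k+1},\qquad \rho=\frac{\Delta}{1-\sigma_{k+1}}\in[\Delta,1].$$

We use singular vectors, as the proof in [10] does. To target the algebraically largest eigenvalues, replace $W$ by $W+D$. Then $\rho=1-\lambda_k/\lambda_{k+1}$, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the normalized Laplacian.

### 2.1 The randomized algorithm

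Given $S\in\mathbb R^{n\times k}$ and an integer $p\ge0$, the algorithm of [10] clusters the rows of an orthonormal basis $\tilde Y$ for the columns of
$$(\tilde W\tilde W^T)^p\,\tilde WS.\tag{1}$$

**Theorem 1** ([10, Theorem 3]). *Let $S$ be standard Gaussian and let $p\ge \ln(4k\sqrt n/(\varepsilon\delta))/(2\ln\gamma)$. With probability at least $1-e^{-n}-2.35\delta$, some orthogonal $Q$ satisfies $\|Y-\tilde YQ\|_2=O(\varepsilon)$.*

## 3 Main result

The algorithm is outlined here and specified in Section 6. It needs no advance knowledge of the spectrum.

**Deterministic Spectral Clustering:**

1. By counting eigenvalues, find a power of $\tilde W$ whose additive gap is $\Omega(\rho)$, and a threshold inside that gap.
2. Approximate exponentials of this power by short products of sparse unitary matrices.
3. Combine these products into an approximate spectral projector $\Phi$.
4. Build $S$ greedily from $\Phi$, guided by its diagonal.
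5. Compute $\tilde Y$ from (1) and apply $k$-means to its rows.

### 3.1 Running time

We count operations in exact real arithmetic, with comparisons and elementary scalar functions at unit cost. The notation $\tilde O$ hides factors polynomial in the logarithms of $n$, of $1/\Delta$, and of the reciprocals of the accuracy parameters. Nothing depends on the ratio between edge weights.

Steps 1–4 take $\tilde O(n^2/\rho^2+nk^2)$ time, and computing $\tilde Y$ takes $O(n^2k(p+1))$. The relative gap can be far larger than $\Delta$ and $\ln\gamma$. For the lazy walk on an $n$-cycle with $k=3$, we have $\rho\to3/4$, while $\Delta$ and $\ln\gamma$ are $\Theta(n^{-2})$.

### 3.2 Approximation bound

**Theorem 2.** *Given $W$, $k$ and $\eta\in(0,1]$, a deterministic algorithm computes $S\in\mathbb R^{n\times k}$ in time*
$$\tilde O\big(n^2/(\rho\eta)^2\big)+O(nk^2)$$
*with the following property. For every $p\ge0$, the matrix (1) has rank $k$, and some orthogonal $Q$ satisfies*
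$$\|Y-\tilde YQ\|_2\le\eta\,\gamma^{-(2p+1)}.$$
*In particular, with $\eta=1$, the error is at most $\varepsilon$ whenever*
$$p\ge\frac{\ln(1/\varepsilon)}{2\ln\gamma}.$$

Compared with Theorem 1, the failure probability is zero and the factor $4k\sqrt n/\delta$ is gone. Changing the iteration also removes the factor $1/\ln\gamma$.

**Theorem 3.** *Given $W$, $k$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes $\tilde Y\in\mathbb R^{n\times k}$ with orthonormal columns, such that $\|Y-\tilde YQ\|_2\le\varepsilon$ for some orthogonal $Q$, in time*
$$\tilde O\big(n^2/\rho^2+n^2k/\sqrt\rho\big).$$

The consequence for clustering follows as in [4]. Write $\operatorname{cost}(U,\mathcal C)$ for the $k$-means cost of a partition $\mathcal C$ on the rows of $U$, and $\mathrm{OPT}$ for the optimal cost on $Y$.

**Corollary 4.** *If $\|Y-\tilde YQ\|_2\le\varepsilon$ and $\mathcal C$ is a $c$-approximate $k$-means partition for $\tilde Y$, then*
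$$\sqrt{\operatorname{cost}(Y,\mathcal C)}\le\sqrt{c\cdot\mathrm{OPT}}+(1+\sqrt c)\,\varepsilon\sqrt k .$$

*Proof.* The square root of the cost is $\|(I-P)U\|_F$, where $P$ projects onto vectors that are constant on clusters. It is unchanged by $U\mapsto UQ$ and is 1-Lipschitz in $U$. So its values on $Y$ and $\tilde Y$ differ by at most $\varepsilon\sqrt k$. Apply this to $\mathcal C$ and to an optimal partition for $Y$. ∎

A standard adversary argument shows why the algorithm has to inspect the entries of $W$.

**Proposition 5.** *Suppose a deterministic algorithm knows $D$ and accesses $\tilde W$ only through products with vectors. To guarantee $\|Y-\tilde YQ\|_2<1$ it needs more than $n/2-3$ products, even if $k=2$, $\sigma_2\ge1/2$ and $\sigma_3=0$.*

*Proof.* Set $D=nI$ and answer up to $n/2-3$ queries as $\mathbf 1\mathbf 1^T/n$ would. Consider the polytope of vectors in $[-1,1]^n$ that are orthogonal to $\mathbf 1$, to the queries, and to the two output columns. A vertex $v$ has at least $n/2$ coordinates equal to $\pm1$. The nonnegative matrix $W=\mathbf 1\mathbf 1^T+vv^T$ agrees with all the answers and has the stated singular values. But $v$ lies in the range of $Y$ and is orthogonal to $\tilde Y$. ∎

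## 4 Related work

**Randomized subspace iteration.** Theorem 1 has been extended to the $k$-means objective [4] and sharpened under oversampling [19, 23]. Block Krylov iteration improves the dependence on the gap [15], and fewer vectors suffice for clustering well-clustered graphs [13]. Laplacian solvers [21] replace the additive gap by the relative one. With Chebyshev acceleration they give time $\tilde O(n^2k/\sqrt\rho)$ on dense inputs. All these methods are randomized. Theorem 3 matches the last bound whenever $k\ge\rho^{-3/2}$ or $\rho$ is constant.

**Deterministic eigensolvers.** Hermitian diagonalization takes $\tilde O(n^\omega)$ deterministic time [20], where $\omega$ is the matrix multiplication exponent. Bhattacharjee et al. [3] sparsify a matrix and then run the power method from a full basis. We borrow that use of a full basis. Their error scales with the nuclear norm, which for $\tilde W$ can be of order $n$.

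**The Li and Vaughn result.** The closest work is [12]. For $m$ edges with polynomially bounded weights, it builds a $(1\pm\xi)$ spectral sparsifier deterministically in time $m^{1+o(1)}+\tilde O(n^2\xi^{-9/2})$. One can take $\xi$ of order $\rho$ and then filter all $n$ coordinate vectors. Almost quadratic time for constant $\rho$ and such weights is therefore within reach of their theorem.

That route pays $n^2\rho^{-9/2}$, and we lower the exponent to $2$. Faster sparsification alone would not achieve this: even with a free sparsifier of $n\rho^{-2}$ edges, $\rho^{-1/2}$ accelerated steps on $n$ vectors cost $n^2\rho^{-5/2}$. Our Lemma 15 uses matchings and vertex blocks, as [12] does, but replaces their Wigderson–Xiao estimator [24] with a cheaper one.

**Product formulas.** Random products of exponentials approximate $e^{i\tau M}$ with about $\tau^2$ factors [5, 6]. Theorem 10 achieves this deterministically for graphs. Complex interpolation of such products appears in [22, 9]. Our contribution is to use a finite interpolation remainder as an exactly computable potential.

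**Derandomized squaring.** Section 8 adapts the derandomized square [18], its use for powers [1], and the resulting Laplacian solver [17, 14] to arbitrary real weights. The ideas in that section belong to those papers.

## 5 Preliminaries

From now on $\|\cdot\|$ is the spectral norm, and $\angle(\cdot,\cdot)$ is the largest principal angle between two column spaces. Products are ordered as $\prod_jE_j=E_T\cdots E_1$. The dilation of $A$ is
$$\mathcal D(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
For square $A$, its eigenvalues are $\pm\sigma_j(A)$.

Put $u=D^{1/2}\mathbf 1$. A symmetric nonnegative matrix $A$ is *admissible* if $Au\le u$ entrywise. Thus $\tilde W$ is admissible. For symmetric nonnegative $A$, the Schur test shows that $Au\le cu$ implies $\|A\|\le c$.

A *star matrix* is a real symmetric matrix with zero diagonal whose graph is a vertex-disjoint union of stars. On each star it has the form $a(ew^T+we^T)$ with $e,w$ orthonormal. So if $H$ is a star matrix of order $N$, both $\|H\|$ and any product $e^{iH}x$ take $O(N)$ operations.

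**Lemma 6** (principal angles; see [11]). *Let $U,V$ have $k$ orthonormal columns and let $\vartheta=\angle(U,V)$. Then*
$$\sin\vartheta=\|UU^T-VV^T\|=\|(I-UU^T)V\|,$$
*and some orthogonal $Q$ has $\|U-VQ\|=2\sin(\vartheta/2)\le\min\{\tan\vartheta,\sqrt2\sin\vartheta\}$. If $U^TS$ is invertible, then $\tan\angle(S,U)=\|(I-UU^T)S(U^TS)^{-1}\|$.*

Suppose $U$ spans an invariant subspace of a symmetric $M$, whose eigenvalues have modulus at least $a>0$ there and at most $b$ on the complement. The last formula gives
$$\tan\angle(MS,U)\le(b/a)\tan\angle(S,U).\tag2$$

**Lemma 7** (Davis–Kahan [8]). *Let $M,M'$ be symmetric, and let $P,P'$ project onto their $k$ leading eigenvectors. If the $k$th largest eigenvalue of $M$ exceeds the $(k+1)$th largest of $M'$ by $g>0$, then $\|P-P'\|\le\|M-M'\|/g$.*

### 5.1 Deterministic tools

**Lemma 8** (edge coloring [7]). *A bipartite graph with $e$ edges and maximum degree $d$ can be split into $d$ matchings in deterministic time $\tilde O(e)$.*

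**Lemma 9** (small-bias sets [2]). *For $L\ge1$ and $\chi\in(0,1)$, there is a multiset $\Omega$ of $O(L^2/\chi^2)$ elements of $\{0,1\}^L$ with $|\mathbb E_{s\in\Omega}(-1)^{\langle a,s\rangle}|\le\chi$ for all $a\ne0$. It can be listed in deterministic time $|\Omega|\operatorname{poly}(L,\log(1/\chi))$.*

## 6 Proofs of Theorems 2 and 3

All algorithms below are deterministic. We need two results, proved in Sections 7.1 and 8.1.

**Theorem 10.** *Let $A$ be admissible, $\tau\ge1$ and $\zeta\in(0,1)$. In time $\tilde O(n^2\tau^2/\zeta^2)$ one can find $\tilde O(\tau^2/\zeta^2)$ star matrices $H_j$ with*
$$\Big\|e^{i\tau\mathcal D(A)}-\prod_je^{iH_j}\Big\|\le\zeta.$$

**Lemma 11.** *Let $m=2^t$ and $\xi\in(0,1)$.*

*(a) In time $\tilde O(n^2/\xi^2)$ one can find an admissible $A$ with $\|A-\tilde W^m\|\le\xi$.*

*(b) If $m\ge2$, then after $\tilde O(n^2)$ preprocessing one can apply, in time $\tilde O(n^2)$ per vector, a fixed symmetric matrix within $\xi$ of $(mI-(m-1)\tilde W^2)^{-1}$.*

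In these two statements $\tilde O$ also hides powers of $\log\tau$ and $\log m$. We only use $\tau,m=O(1/\Delta)$.

### 6.1 A spectral filter

Let $N=2n$ and $M=\mathcal D(\tilde W^m)$, where $m=2^t$. Denote its eigenvalues by $\mu_1\ge\dots\ge\mu_N$, so that $\mu_l=\sigma_l^m$ for $l\le n$. Let $P$ project onto its $k$ leading eigenvectors.

**Lemma 12.** *Let $y\in[0,1]$, $h=2^{-J}$ with $J\ge1$ an integer, $\alpha\in(0,1/12]$, and $\kappa=\alpha/(200N^3)$. In time $\tilde O(n^2/(h\alpha)^2)$ one can compute the diagonal of a real symmetric matrix $0\preceq\Phi\preceq I$, together with a procedure that applies $\Phi$ in time $\tilde O(n/(h\alpha)^2)$. The matrix has these properties.*

*(a) If $\mu_l\ge y+h$, then $\operatorname{tr}\Phi>l-\frac12$. If $\mu_l\le y-h$, then $\operatorname{tr}\Phi<l-\frac12$.*

*(b) If $\mu_k\ge y+h$ and $\mu_{k+1}\le y-h$, then some rank-$k$ orthogonal projector $P'$ satisfies $\|\Phi-P'\|\le\kappa$ and $\|P'-P\|\le2\alpha$.*

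*Proof.* Define
$$\psi(x)=\sum_{j=0}^J\sin(2^jx)\prod_{l=0}^{j-1}\cos(2^lx)=\sum_{j=0}^J\frac{\sin^2(2^jx)}{2^j\sin x}.$$
This function is odd, and every term is nonnegative on $(0,2]$. For $x\in[1,2]$, the first term exceeds $1/3$. For $x\in[h,1]$, some $j\le J$ has $z=2^jx\in(1/2,1]$, and that term is at least $\sin^2(z)/z\ge1/3$. Hence $\psi\ge1/3$ on $[h,2]$.

Put $\zeta=\alpha/(J+1)^2$. Apply Lemma 11(a) with $\xi=\zeta h/2$, and then Theorem 10 with accuracy $\zeta/2$ and $\tau=2^j$ for $0\le j\le J$. This gives unitary products $V_j$ with $\|V_j-e^{i2^jM}\|\le\zeta$.

With $U_j=e^{-i2^jy}V_j$, the contractions $(U_j+U_j^*)/2$ and $(U_j-U_j^*)/(2i)$ are within $\zeta$ of the cosine and sine of $2^j(M-yI)$. Substitute them into the first formula for $\psi$, take the real part, and symmetrize. The result $\Psi$ satisfies
$$\|\Psi\|\le J+1,\qquad\|\Psi-\psi(M-yI)\|\le\alpha.$$

Let $\varphi(x)$ be the probability of more than $q/2$ heads in $q$ tosses of a coin with heads probability $\frac12+\frac{x}{2J+2}$. This polynomial has degree at most $q$ and maps $[-J-1,J+1]$ into $[0,1]$. Choose $q=O(J^2\log(1/\kappa))$ so that, by Hoeffding's inequality, $\varphi\ge1-\kappa$ on $[1/4,J+1]$ and $\varphi\le\kappa$ on $[-J-1,-1/4]$. Set $\Phi=\varphi(\Psi)$. It can be applied in the stated time, and $N$ applications give its diagonal.

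If $\mu_l\ge y+h$, Weyl's inequality gives $\Psi$ at least $l$ eigenvalues that are $\ge1/4$. If $\mu_l\le y-h$, it gives at least $N-l+1$ eigenvalues that are $\le-1/4$. Since $N\kappa<1/2$, this proves (a). For (b), let $P'$ be the positive spectral projector of $\Psi$, and apply Lemma 7 to $\psi(M-yI)$ and $\Psi$ with $g\ge7/12$. ∎

**Lemma 13.** *In case (b), $k$ applications of $\Phi$ and $O(Nk^2)$ further operations give $Z\in\mathbb R^{N\times k}$ with orthonormal columns and $\|(I-P')Z\|\le\alpha$.*

*Proof.* Suppose $Z$ has $j<k$ orthonormal columns, each within $8N\kappa$ of the range of $P'$. Then $\delta=9N^{3/2}\kappa$ bounds both $\|(I-P')Z\|$ and $\|(I-\Phi)Z\|$. Since $\operatorname{tr}\Phi-j\ge1/2$, we can find a coordinate vector $e_l$ with
$$\Phi_{ll}-\|Z^Te_l\|^2\ge1/(2N).$$

Put $x=(I-ZZ^T)e_l$ and $z=(I-ZZ^T)\Phi x$. Expanding gives $x^T(I-\Phi)x\le1-\Phi_{ll}+3\delta$. Therefore
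$$\|z\|\ge e_l^Tz=x^T\Phi x\ge\Phi_{ll}-\|Z^Te_l\|^2-3\delta\ge1/(4N).$$

Since $Z^Tx=0$, we have $\|Z^T\Phi x\|\le\delta$. It follows that $\|(I-P')z\|\le\kappa+\delta^2\le2\kappa$. Appending $z/\|z\|$ thus preserves the hypothesis. After $k$ steps the error is at most $\delta\le\alpha$. ∎

### 6.2 Proof of Theorem 2

*Estimating an eigenvalue.* Fix $l\le n$ and use Lemma 12(a) with $\alpha=1/12$. If $\operatorname{tr}\Phi\ge l-\frac12$, then $\mu_l>y-h$. Otherwise $\mu_l<y+h$. So $J$ bisection steps give $\hat\mu_l\in[0,1]$ with $|\hat\mu_l-\mu_l|\le2h$, in time $\tilde O(n^2/h^2)$.

*Choosing the power.* Using $h=1/32$, take the first $t\ge0$ for which $\hat\mu_{k+1}\le1/2$. Then $m=O(1/\Delta)$ and
$$\sigma_{k+1}^m\le0.6,\qquad\text{and}\qquad\sigma_{k+1}^m\ge0.16\ \text{ if }t\ge1.\tag3$$
The second bound holds because the test failed at $t-1$. If $t=0$, then $\mu_k-\mu_{k+1}\ge0.4\rho$. Otherwise
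$$\mu_k-\mu_{k+1}\ge m\sigma_{k+1}^{m-1}\Delta\ge0.16\,m(1-\sigma_{k+1})\rho\ge0.16(1-\sigma_{k+1}^m)\rho\ge\rho/16.$$

*Choosing the threshold.* Try $h=\frac12,\frac14,\dots$ until $\hat\mu_k-\hat\mu_{k+1}\ge6h$, and let $y$ be the midpoint of the two estimates. The test passes once $10h\le\mu_k-\mu_{k+1}$. Hence
$$h\ge\rho/320,\qquad\mu_k\ge y+h,\qquad\mu_{k+1}\le y-h.\tag4$$

*Building $S$.* Apply Lemmas 12 and 13 with $\alpha=\eta/12$, so that $\|ZZ^T-P\|\le3\alpha$. The range of $P$ has an orthonormal basis $X$ whose first $n$ rows are $Y/\sqrt2$. By Lemma 6, $\|X-ZO\|\le3\sqrt2\alpha$ for some orthogonal $O$.

Let $S$ be $\sqrt2$ times the first $n$ rows of $Z$. Then $\|Y-SO\|\le\eta/2$, so $Y^TS$ is invertible and
$$\tan\angle(S,Y)\le\frac{\eta/2}{1-\eta/2}\le\eta.$$
Inequality (2), applied to $\tilde W^{2p+1}$, and Lemma 6 give the error bound. The running time follows from (4). ∎

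### 6.3 Proof of Theorem 3

Compute $S,t,y,h$ as above with $\eta=1$. The Chebyshev polynomial $\mathcal T_q$ is bounded by $1$ on $[-1,1]$ and satisfies $|\mathcal T_q(\pm(1+x))|\ge\frac12(1+\sqrt{2x})^q$ for $x\ge0$. Take $q=O(h^{-1/2}\log(2/\varepsilon))$ with a sufficiently large constant.

If $t=0$, orthonormalize $\mathcal T_q(\tilde W/y)S$. The claim follows from (2), (4) and Lemma 6.

If $t\ge1$, let $g(x)=1/(m-(m-1)x^2)$. This function is even and increases on $[0,1]$, where its values lie in $(0,1]$. By (3), $\sigma_{k+1}\ge0.4$ and $m(1-\sigma_{k+1})\le2$. On $[\sigma_{k+1},1]$ we therefore have
$$g\ge1/5,\qquad g'(x)=2(m-1)x\,g(x)^2\ge m/64.$$
Set $y_*=g(y^{1/m})$. Since $x^m$ is $m$-Lipschitz on $[0,1]$, (4) gives
$$g(\sigma_k)\ge y_*+h/64,\qquad g(\sigma_{k+1})\le y_*-h/64.$$

Lemma 11(b) supplies $\hat G$ within $\varepsilon h/256$ of $g(\tilde W)$. Its top $k$ eigenvalues are at least $y_*+h/128$, and the others lie in $[-y_*,y_*]$. Let $\hat Y$ hold its top $k$ eigenvectors. Lemma 7 gives $\sin\angle(\hat Y,Y)\le\varepsilon/4$. Hence $\sin\angle(S,\hat Y)\le1/\sqrt2+1/4$, and so $\tan\angle(S,\hat Y)\le4$.

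Let $\tilde Y$ be an orthonormal basis for $\mathcal T_q(\hat G/y_*)S$. By (2), $\sin\angle(\tilde Y,\hat Y)\le\varepsilon/4$. Thus $\sin\angle(\tilde Y,Y)\le\varepsilon/2$, and Lemma 6 gives the error bound. In both cases the iteration costs $\tilde O(n^2kq)$. ∎

## 7 Analysis of the product formula

The first lemma discards half of the factors in a product of exponentials. We split the error into an interpolation term and a remainder. Unitarity makes the first small in spectral norm. The second is small even in Frobenius norm, where conditional expectations can be computed exactly.

We use one elementary bound. If $H_j$ are Hermitian and $\sum_j\|H_j\|\le a$, then
$$\Big\|\prod_je^{iH_j}-I-i\sum_jH_j\Big\|\le a^2/2.\tag5$$
Indeed, the second derivative of $x\mapsto\prod_je^{ixH_j}$ has norm at most $a^2$ for real $x$.

**Lemma 14.** *Let $H_1,\dots,H_T$ be star matrices of order $N\ge2$ with norms at most $\theta>0$. For either of the following goals, a set $\mathcal K\subseteq\{1,\dots,T\}$ with $|\mathcal K|\le T/2$ that achieves it can be found in time $O(TN^2\log^2N)$:*

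*(a) $\big\|\prod_je^{iH_j}-\prod_{j\in\mathcal K}e^{2iH_j}\big\|=O(\theta\sqrt T\log^2N)$;*

*(b) $\big\|\sum_jH_j-2\sum_{j\in\mathcal K}H_j\big\|=O(\theta\sqrt T\log^2N)$.*

*Proof.* We prove (a) first. Put $\nu=\theta\sqrt T$ and $r=\lceil\log_4(2e^9\sqrt N)\rceil$. If $\nu>1/(2r)$, the empty set has error at most $2\le4r\nu$. So assume $\nu\le1/(2r)$.

For signs $s_1,\dots,s_T$ and $z\in\mathbb C$, define
$$E_j(z)=\exp\big(i(1+zs_j/\nu)H_j\big),\qquad G(z)=\prod_jE_j(z).$$
The matrix $G(z)$ is unitary for real $z$, and $G(0)$ is the original product. The matrices $G(\nu)$ and $G(-\nu)$ are the doubled products over two complementary sets. It suffices to make both close to $G(0)$ and then keep the smaller set.

*The remainder.* For independent uniform signs,
$$\mathbb E\,E_j(z)^*E_j(z)=\cosh\big(2\operatorname{Im}(z)H_j/\nu\big)\preceq e^{2(\operatorname{Im}z)^2/T}I.$$
Averaging over one factor at a time gives $\mathbb E\|G(z)\|_F^2\le Ne^{2(\operatorname{Im}z)^2}$.

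Let $\ell_l$, for $-r\le l\le r$, be the Lagrange basis at the nodes $l/r$, and let $w(z)=\prod_{l=-r}^r(z-l/r)$. Hermite's remainder formula reads
$$R(x):=G(x)-\sum_l\ell_l(x)G(l/r)=\frac1{2\pi i}\oint_{|z|=3}\frac{w(x)\,G(z)}{w(z)(z-x)}\,dz.$$
For $x=\pm\nu$ and $|z|=3$, we have $|w(x)|\le\nu$, $|w(z)|\ge2^{2r+1}$ and $|z-x|\ge2$. Minkowski's inequality gives
$$\big(\mathbb E\|R(\pm\nu)\|_F^2\big)^{1/2}\le\nu e^9\sqrt N\,4^{-r}\le\nu/2.$$
So the potential $F=\|R(\nu)\|_F^2+\|R(-\nu)\|_F^2$ has mean at most $\nu^2$.

*Choosing the signs.* The potential is a known linear combination of $O(r^2)$ traces $\operatorname{tr}(G(a)^*G(b))$ with $a,b$ real. For each pair $(a,b)$, precompute
$$K_T=I,\qquad K_{j-1}=\mathbb E_{s_j}\big[E_j(a)^*K_jE_j(b)\big].$$
As the signs are fixed in order, maintain
$$\Gamma_0=I,\qquad\Gamma_j=E_j(b)\,\Gamma_{j-1}E_j(a)^*.$$
Given $s_1,\dots,s_j$, the conditional mean of the trace is $\operatorname{tr}(K_j\Gamma_j)$. Each update costs $O(N^2)$ because $H_j$ is a star matrix, and so does each trace. At every step, choose the sign that gives the smaller conditional mean of $F$. This yields $F\le\nu^2$ in time $O(r^2TN^2)$.

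*The interpolation term.* For $l\ne0$, put $v=\pm r\nu$. Since $|v|\le1/2$,
$$|\ell_l(\pm\nu)|=\frac{|v|}{|v-l|}\cdot\frac{\prod_{j=1}^r(j^2-v^2)}{(r-l)!\,(r+l)!}\le2r\nu,$$
where we used $(r-l)!\,(r+l)!\ge(r!)^2$. As $\sum_l\ell_l=1$, unitarity gives
$$\|G(\pm\nu)-G(0)\|\le\nu+\sum_{l\ne0}|\ell_l(\pm\nu)|\,\|G(l/r)-G(0)\|\le(8r^2+1)\nu.$$
This proves (a).

For (b), apply (a) to the matrices $cH_j$ with $c=1/(\theta T^{3/2})$. Expand both products using (5) and divide by $c$. The additional error is at most $c\theta^2T^2=\theta\sqrt T$. ∎

Applying Lemma 14 directly to the $n$ matchings of a dense graph would take cubic time. We therefore apply it to small pieces.

**Lemma 15.** *Let $G$ be an $N\times N$ zero-one matrix, $N\ge2$, with at most $a$ ones in each row and column, where $1\le a\le N$. Let $\xi\in(0,1)$. In time $\tilde O(N^2/\xi^2)$ one can find a weight $w>0$ and $d=\tilde O(\xi^{-2})$ matchings $M_j$ in $G$, viewed as zero-one matrices, with*
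$$wd\le2a,\qquad\Big\|G-w\sum_jM_j\Big\|\le\xi a.$$

*Proof.* Put $\Lambda=9\lceil\log_2N\rceil$ and $T=\lceil C\xi^{-2}\log^6N\rceil$ for a large constant $C$. While the degree bound $a$ exceeds $\Lambda T$, perform the following round.

Set $b=\lceil\Lambda NT/a\rceil\le\min\{N,2\Lambda NT/a\}$. Divide the rows, and likewise the columns, into $\lceil N/b\rceil\le2a/(\Lambda T)$ groups of size at most $b$. For each pair of groups, cut the edges between them into batches of $\Lambda bT$ edges and at most one smaller batch. A group meets at most $ab$ edges, and hence at most $3a/(\Lambda T)$ batches.

Within a batch, split each vertex of degree $e$ into $\lceil e/T\rceil$ copies of degree at most $T$. A batch then has at most $(\Lambda+1)b$ copies on each side. Over all batches, an original vertex has at most
$$c=(a/T)(1+3/\Lambda)$$
copies. Split every batch into $T$ matchings by Lemma 8, and apply Lemma 14(b) to their dilations. Let $G'$ consist of the retained edges.

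Each copy retains at most $T/2$ edges, so $G'$ has degree bound $a'=(a/2)(1+3/\Lambda)\le2a/3$. Moreover $G-2G'=X_1^TEX_2$, where $E$ is the block diagonal matrix of batch errors and $X_1,X_2$ record which vertex each copy came from. Since $\|X_1\|,\|X_2\|\le\sqrt c$,
$$\|G-2G'\|=O(a\log^2N/\sqrt T).$$
There are at most $6(a/(\Lambda T))^2$ batches, each costing $\tilde O(T\Lambda^2b^2)$. The round therefore costs $\tilde O(TN^2)$. Continue with $G'$ and $a'$.

There are $R\le2\log_2N$ rounds. In terms of the initial $a$, the bound $a_j$ after round $j$ satisfies $2^ja_j=a(1+3/\Lambda)^j\le2a$. With $w=2^R$, the total error is thus $O(a\log^3N/\sqrt T)\le\xi a$. Finally, split the remaining graph into $d\le a_R\le\Lambda T$ matchings. ∎

**Lemma 16.** *Let $A$ be admissible and $\xi\in(0,1)$. In time $\tilde O(n^2/\xi^2)$ one can find $\tilde O(\xi^{-2})$ star matrices $B_j$ with*
$$\Big\|\mathcal D(A)-\sum_jB_j\Big\|\le\xi,\qquad\sum_j\|B_j\|=O(\log^2(n/\xi)).$$

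*Proof.* Truncate the entries of $A$ after $L=\lceil\log_2(2n/\xi)\rceil$ binary places. This changes $A$ by at most $\xi/2$ in norm and leaves $\sum_{l=0}^L2^{-l}A_l$, with each $A_l$ a zero-one matrix. Split the entries $(v,v')$ of $A_l$ according to the integer $s$ for which $2^s\le u_{v'}/u_v<2^{s+1}$.

Let $F$ be a nonzero piece, with maximum row sum $a$ and maximum column sum $b$. Symmetry and $Au\le u$ give
$$a\le2^{l-s},\qquad b\le2^{l+s+1}.$$
In particular $-l-1\le s\le l$, so there are $O(L^2)$ pieces.

Assume $a\le b$, transposing otherwise. Split each column into as few copies as possible with at most $a$ ones each. A column has at most $2b/a$ copies. There are at most $2n$ copies in all, because $F$ has at most $na$ ones. Thus $F=GX$, where $G$ has row and column sums at most $a$, and $X$ has one $1$ per row and $\|X\|\le\sqrt{2b/a}$. Consequently
$$2^{-l}a\|X\|\le2^{-l}\sqrt{2ab}\le2.$$

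Pad $G$ with zeros and apply Lemma 15 with accuracy $\xi'$. The matrices $2^{-l}wM_jX$ sum to within $2\xi'$ of $2^{-l}F$, and their norms sum to at most $4$. Each has at most one nonzero per row, so its dilation is a star matrix. Take $\xi'$ to be a small constant times $\xi/L^2$ and sum over the pieces. ∎

### 7.1 Proof of Theorem 10

Apply Lemma 16 with $\xi=\zeta/(3\tau)$. Put $B=\sum_jB_j$ and $K=\max\{1,\sum_j\|B_j\|\}$. Then $\|e^{i\tau\mathcal D(A)}-e^{i\tau B}\|\le\zeta/3$.

Let $T$ be an integer at least as large as the number of terms. Cut each $B_j$ into $\lceil T\|B_j\|/K\rceil$ equal parts. We may then assume that there are at most $2T$ terms, each of norm at most $K/T$.

Set $R=\lceil\log_2(3\tau^2K^2/\zeta)\rceil$ and $t_l=2^{l-R}\tau$. Begin with $U_0=\prod_je^{it_0B_j}$, which is within $(t_0K)^2$ of $e^{it_0B}$ by (5). Obtain $U_{l+1}$ by applying Lemma 14(a) to the concatenated product $U_l^2$.

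By induction, $U_l$ has at most $2T$ factors, whose exponents have norm at most $t_lK/T$. The errors $\delta_l=\|U_l-e^{it_lB}\|$ therefore satisfy
$$\delta_{l+1}\le2\delta_l+O(t_lK\log^2n/\sqrt T).$$
It follows that
$$\delta_R\le2^{-R}\tau^2K^2+O(R\tau K\log^2n/\sqrt T).$$
This is at most $2\zeta/3$ for a suitable $T=\tilde O(\tau^2/\zeta^2)$. The $R$ rounds take $\tilde O(Tn^2)$ time, and $U_R$ is the required product. ∎

## 8 Analysis of repeated squaring

**Lemma 17.** *Let $A$ be admissible and $\chi,\beta\in(0,1/4]$. In time $\tilde O(n^2/\chi^2)$ one can find a symmetric nonnegative $A'$ with $A'u\le Au$, such that some $0\preceq B\preceq I$ satisfies*
$$\|B-A^2\|\le\beta,\qquad\pm(A'-B)\preceq\chi(I-B).$$

*Proof.* Put $L=\lceil2\log_2(2n/\beta)\rceil$. Round $A_{jv}u_j/u_v$ down to a multiple $\pi_v(j)$ of $2^{-L}$, and set $\hat A_{jv}=\pi_v(j)u_v/u_j$. Then
$$0\le A_{jv}-\hat A_{jv}\le\min\{u_j/u_v,\ 2^{-L}u_v/u_j\}\le2^{-L/2}.$$
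Hence $\|\hat A\|\le1$, and $B=\hat A\hat A^T$ is within $\beta$ of $A^2$.

Since $\sum_j\pi_v(j)\le1$, we can define $\phi_v$ on the $L$-bit integers to equal $j$ on an interval of $2^L\pi_v(j)$ integers, for each $j$, and to equal $0$ elsewhere. Let $x$ be a uniform $L$-bit integer and let $s$ be uniform in the multiset of Lemma 9. With $\oplus$ denoting bitwise addition, define
$$A'_{jl}=\sum_v\frac{u_v^2}{u_ju_l}\Pr\big[\phi_v(x)=j,\ \phi_v(x\oplus s)=l\big].$$
This matrix is symmetric and nonnegative, and $A'u\le\hat Au\le Au$.

Each $\phi_v$ is constant on $O(nL)$ dyadic intervals, and $x\mapsto x\oplus s$ permutes the dyadic intervals of each length. Sorting their endpoints computes the contribution of a pair $(v,s)$ exactly in $\tilde O(n)$ time. This gives the running time.

For $z\in\mathbb R^n$, let $f_v(x)=z_j/u_j$ when $\phi_v(x)=j\ne0$, and $f_v(x)=0$ otherwise. Then
$$z^TA'z=\sum_vu_v^2\,\mathbb E[f_v(x)f_v(x\oplus s)],\qquad z^TBz=\sum_vu_v^2(\mathbb Ef_v)^2,$$
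and $\sum_vu_v^2\,\mathbb Ef_v^2\le\|z\|^2$. Fourier expansion and Lemma 9 give
$$\big|\mathbb E[f_v(x)f_v(x\oplus s)]-(\mathbb Ef_v)^2\big|\le\chi\operatorname{Var}f_v.$$
Multiply by $u_v^2$ and sum over $v$. ∎

### 8.1 Proof of Lemma 11

Starting from an admissible $A_0$, obtain $A_{j+1}$ from $A_j$ by Lemma 17. We claim that
$$\|A_d-A_0^{2^d}\|\le2d\chi+2^d\beta.\tag6$$

Consider one step, with output $C=A_{j+1}$ and comparison matrix $B$, and put $R=I-B$. Then $C-B=\chi R^{1/2}ER^{1/2}$ for some $E$ with $\|E\|\le1$. Also $R\preceq\frac43(I-C)$ and $-\frac14I\preceq C\preceq I$. For unit vectors $x,z$ and any integer $q\ge1$, telescoping and Cauchy–Schwarz give
$$|x^T(C^q-B^q)z|\le\chi\Big(\sum_{l\ge0}\|R^{1/2}C^lx\|^2\Big)^{1/2}\Big(\sum_{l\ge0}\|R^{1/2}B^lz\|^2\Big)^{1/2}.$$
Since $\sum_l(1-c)c^{2l}\le1/(1+c)$ for $-1<c\le1$, the two sums are at most $16/9$ and $1$. Thus $\|A_{j+1}^q-A_j^{2q}\|\le2\chi+q\beta$. Summing over $j$ with $q=2^{d-1-j}$ proves (6).

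*(a)* For $t=0$, return $\tilde W$. Otherwise take $A_0=\tilde W$, $d=t$, $\chi=\xi/(4t)$ and $\beta=\xi/2^{t+1}$.

*(b)* Take $A_0=\sqrt{1-1/m}\,\tilde W$, $d=\lceil\log_2(6m)\rceil$, $\chi=1/(100d)$ and $\beta=\chi/2^d$. By (6), $\|A_d\|\le1/10$. Since $A_ju\le A_0u$, the Schur test gives $I-A_j^2\succeq I/m$. Therefore
$$\pm(A_{j+1}-A_j^2)\preceq\chi(I-A_j^2)+2\beta I\preceq3\chi(I-A_j^2).\tag7$$

Define $Z_d=I$ and $Z_j=\frac12[I+(I+A_j)Z_{j+1}(I+A_j)]$. Compare this recursion with the identity
$$(I-A)^{-1}=\tfrac12\big[I+(I+A)(I-A^2)^{-1}(I+A)\big].$$
With $F=I-A_0^2$, downward induction using (7) gives
$$0.9(1+3\chi)^{-d}F^{-1}\preceq Z_1\preceq1.1(1-3\chi)^{-d}F^{-1}.$$
Hence $\|I-F^{1/2}Z_1F^{1/2}\|\le1/2$. As $\|F^{-1}\|\le m$, the symmetric matrix
$$\frac1m\sum_{l=0}^{q-1}(I-Z_1F)^lZ_1$$
is within $2^{-q}$ of $(mF)^{-1}=(mI-(m-1)\tilde W^2)^{-1}$. It can be applied in time $O(qdn^2)$. Take $q=\lceil\log_2(1/\xi)\rceil$. ∎

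## 9 Concluding remarks

When $k$ and the relative gap are constant, the spectral embedding of a dense similarity matrix can be computed deterministically in nearly linear time in the size of that matrix. More generally, suppose $\sigma_{k+1}\ge1/2$, so that $\ln\gamma\le2\Delta$. Then the running time of Theorem 3 is no larger than that of Theorem 1, up to logarithms, whenever $\Delta\le k\rho^2$.

The guarantee of Theorem 2 holds on every input with a gap, but its total time is not always smaller. If $\rho$ is very small, a random start or full diagonalization is faster. This includes the case of a large $\gamma$ with a tiny $\sigma_k$. The logarithmic factors are large, the analysis assumes exact arithmetic, and we report no experiments. It remains open whether the exponent of $1/\rho$ can be lowered below $2$, and whether the $n^2$ term can be avoided on sparse graphs.
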